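# The Memory Cost of Tracking Influential Nodes in Time-Decaying Interaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing $k$ nodes of maximum influence from a stream of expiring interactions is a basic task in social network analysis. The trackers of Zhao et al. keep a small summary, but they also store every live interaction. We determine how much of this storage is necessary. Suppose that one interaction among $n$ nodes arrives per step, with independent lifetimes drawn from any polynomially bounded distribution of mean $W$. Up to polylogarithmic factors, the memory needed for expected approximation ratio $\rho\le1-1/n$ in one pass is
$$\min\Big\{W,\ \frac{\rho\,n^2}{1+(1-\rho)k}\Big\}$$
bits, provided $n$ and $W$ exceed $k/\rho$ by a polylogarithmic factor and query time is unrestricted. The second term remains a lower bound when nothing expires and the interactions arrive in random order. For fixed $\rho$, $k\le n^{0.99}$ and sliding windows of polynomial length at least $n^2/k$, we obtain the exact order, $\Theta((n^2/k)\log n)$ bits.

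## I. Introduction

On a social platform, influence travels along interactions such as replies and re-posts. Influence maximization asks for $k$ users who together reach as many others as possible [2]. Old interactions say little about present influence, so Zhao et al. [1] introduced the *time-decaying dynamic interaction network* (TDN), in which each interaction is a directed edge with its own lifetime. They track a $(1/2-\epsilon)$-approximate solution as the network changes.

**Memory challenge.** The space bounds in [1] count only intermediate results. The live network is stored as well, and its size is controlled by choosing short lifetimes. This leaves a question: *how much of the live network can a tracker forget, if we accept a weaker approximation?*

Known bounds do not answer it. If influence travels only one hop, the problem is maximum coverage, and $\tilde O(n)$ bits give a constant ratio on insertion-only streams [3]. Deciding reachability between two given nodes takes $\Omega(n^2)$ bits [5]. That bound hides a single edge, however, and a good seed set hardly depends on a single edge.

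**Example 1.** Suppose that we lose $j$ edges of a network. An optimal seed set, together with the heads of those edges, still reaches everything it reached before. By submodularity, some $k$ of these $k+j$ nodes retain a $k/(k+j)$ fraction of the optimum. To defeat ratio $\rho$, an adversary must therefore hide more than $k(1-\rho)/\rho$ edges at once.

**Present work: a tight trade-off.** Up to a constant factor, the number of edges that Example 1 requires is
$$\kappa\triangleq\frac{1+(1-\rho)k}{\rho}.$$
If each hidden edge is buried in its own dense block of $n/\kappa$ nodes, the blocks hold $n^2/\kappa$ bits in total. We show that this is the true memory cost. The main difficulty is that a tracker need not recover any particular edge. It may store a few blocks completely and put all its seeds there.

**Contributions.** All results concern one pass and allow unlimited query time.

- We show that a degree cap, adapted from [3], gives ratio $\rho$ deterministically in $\tilde O(n+n^2/\kappa)$ bits under arbitrary polynomially bounded lifetimes (§III).
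- For fixed $\rho$ and $k\le n^{0.99}$, we prove that this is optimal up to a constant factor on windows of length at least $n^2/k$. For constant $k$, expiration costs a factor $\Omega(\log n)$ over addition-only networks (§IV).
- When $n$ exceeds $k/\rho$ by a polylogarithmic factor, we prove an $\tilde\Omega(n^2/\kappa)$ lower bound, even in random order. We deduce a tight bound for every polynomially bounded lifetime distribution whose mean satisfies the same condition (§V).

## II. Preliminaries and Problem Formulation

### A. Time-Decaying Networks

The nodes are $[n]=\{1,\dots,n\}$. At each time $\tau=1,2,\dots$, one directed edge arrives with a lifetime $l\in\{1,\dots,L\}\cup\{\infty\}$. Its *expiry* is $\tau+l$, and it is *live* at time $t$ if $\tau\le t<\tau+l$. The same pair of nodes may interact many times. The live edges and their endpoints form $G_t=(V_t,E_t)$.

In an *addition-only network* (ADN), all lifetimes are infinite. In a *sliding window* of length $W$, they all equal $W$.

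**Definition 1 (Influence spread [1]).** For $S\subseteq[n]$, let $f_t(S)$ count the nodes of $V_t$ reachable from $S$ in $G_t$, where a node reaches itself. Let $\mathrm{OPT}_t=\max_{|S|\le k}f_t(S)$. We drop $t$ when the graph is fixed.

### B. Problem Formulation

**Definition 2 (Tracker).** A *tracker with $B$ bits* reads the stream once and is in one of at most $2^B$ states between steps. At each time $t$ it outputs a set $S_t$ of at most $k$ nodes. Computation, random bits and the clock are free. It has *ratio* $\rho$ if $\mathbb E f_t(S_t)\ge\rho\,\mathbb E\,\mathrm{OPT}_t$ for every input and every $t$. The expectation also covers the lifetimes or the arrival order when these are random.

**Problem 1.** Find the least memory of a tracker with ratio $\rho$.

**Remarks.**

- We assume $k\le n$, $0<\rho\le1-1/n$ and $L\le n^{O(1)}$. Constants may depend on this last exponent.
- Logarithms are binary, and a tilde hides powers of $\log n$.
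- We write $\gamma=1-\rho$. Note that $1/\rho\le\kappa\le2k/\rho$.

## III. A Basic Approach

Bateni et al. [3] observed that element degrees in maximum coverage can be capped, because a few random sets cover any element of high degree. Their argument extends to paths of any length, and to expiring edges if the longest-lived ones are kept. Set
$$D=\min\Big\{n,\Big\lceil\frac{n\ln(1/\gamma)}{\gamma k}\Big\rceil\Big\}.$$

**Algorithm 1 (CapInEdges).** Each node has a list of distinct in-neighbors with expiries. It also records the latest expiry of any incident edge, so $V_t$ is known. At time $t$:

1. Delete expired entries.
2. For the arriving edge $(u,v)$, insert $u$ into the list of $v$. If it is already there, keep the later expiry.
3. If the list has $D+1$ entries, evict one with the earliest expiry.
4. Output at most $k$ nodes that reach the most nodes of $V_t$ along stored edges.

**Theorem 1.** *CapInEdges has ratio $\rho$ and uses $O(nD\log n)=\tilde O(n+n^2/\kappa)$ bits. For fixed $\rho$, it uses $O((n^2/k)\log n)$ bits on TDNs and $O((n^2/k)\log 2k)$ bits on ADNs.*

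Proofs not given in the text follow the references.

**Remark.** Running the greedy algorithm [9] in step 4 gives ratio $(1-1/e)\rho$ in polynomial time. This exceeds $1/2$ at $\rho=0.8$.

One might instead try to handle expiration with the histogram of [1]. The next example shows why we do not.

**Example 2.** Run HistApprox [1] with $k=1$ and $\epsilon<1/3$ on a window of length $2m+1$, where $m\ge2$. Each arrival starts a sieve instance, which measures spread on the edges fed to it.

First send the disjoint edges $(x,y),(a_1,b_1),\dots,(a_m,b_m),(x',y')$. Every instance has value 2, so only those started at times $1$ and $m+2$ survive. Then send $(b_1,a_2),\dots,(b_{m-1},a_m)$, and finally $(x',y')$ again. From time $m+3$ until it expires, the oldest instance has value above 3. The others see only disjoint edges and keep value 2, so the instance from time $m+2$ is never removed.

At time $2m+2$ that instance supplies the answer $x'$, of spread 2, while $a_1$ reaches $2m$ nodes. Thus the $(1/3-\epsilon)$ guarantee in [1, Theorem 7] fails. The reason is that spread is submodular in the seeds but not in the edges. The example does not affect BasicReduction, or the variant of HistApprox that re-reads $G_t$ before answering.

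## IV. A Basic Lower Bound

### A. A Skeleton with Hidden Roots

Both lower bounds use a graph in which every fixed seed is poor on average.

A *butterfly* of height $h\ge1$ has nodes $(\ell,x)$ with $0\le\ell\le h$ and $x\in\{0,1\}^h$. For $\ell\ge1$, it has arcs from $(\ell,x)$ to $(\ell-1,x)$ and to $(\ell-1,x')$, where $x'$ is $x$ with coordinate $\ell$ flipped. Nodes at level 0 are *terminals*.

**Definition 3 (Skeleton).** The *skeleton* consists of $q$ disjoint butterflies. It has $M=2qh2^h$ arcs and at most $M$ nodes. In each butterfly, choose a *root* independently and uniformly at level $h$. An arc $e$ is *open*, written $y_e=1$, if its tail is reachable from that root. Otherwise $y_e=0$.

**Lemma 1.** *Along open arcs, each root reaches all $2^h$ terminals of its butterfly. A fixed node reaches, in expectation, exactly one terminal and at most three nodes.*

*Proof.* The root reaches $(\ell,x)$ exactly when their labels agree in coordinates $1,\dots,\ell$. This has probability $2^{-\ell}$. In that case $(\ell,x)$ reaches $2^\ell$ terminals and $2^{\ell+1}-1$ nodes. Otherwise $\ell\ge1$ and it reaches only itself. ∎

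We give each terminal edges to $s$ private *leaves*. We then replace each arc $e$ by a gadget that can be crossed exactly when $y_e=1$. The *anchor* of a skeleton node is the node itself, and the anchor of a gadget node is the head of its arc. A node reaches no terminal that its anchor does not reach.

### B. Hiding the Skeleton in a Sliding Window

Here each gadget is a complete bipartite graph whose edges arrive in a shuffled order. Later interactions select one of its edges, and the gadget is open if that edge is still live. The shuffle lets us test any digit of an edge's arrival rank, as in augmented indexing [10].

**Theorem 2.** *For each fixed $\rho\in(0,1)$ there is a constant $C$ with the following property. If $m=\min\{W,n^2/k\}\ge Ck$, then every tracker with ratio $\rho$ on windows of length $W$ uses at least $(m/C)\log(m/k)$ bits.*

**Remark.** For fixed $\rho$, $k\le n^{0.99}$ and $n^2/k\le W\le n^{O(1)}$, Theorems 1 and 2 give $\Theta((n^2/k)\log n)$ bits. For constant $k$, ADNs need only $O(n^2)$ bits.

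## V. Scrambled Chains: Handling All Ratios and Lifetime Distributions

### A. Basic Idea

Theorem 2 does not give the right dependence on $\rho$, and it needs control over which edges expire first. We make three changes.

First, each gadget becomes a chain of randomly chosen blocks, and crossing it depends on the parity of one bit from each block. Storing a small fraction of the blocks then reveals almost nothing. This follows the hidden matching method [11], [12].

Second, for $\rho$ near 1, we add stars that absorb most of the budget. We also add a hub that reaches the unused columns of all blocks, so that reaching them again gains nothing.

Third, the edges that join blocks into chains are routed through a permutation network, so that the early part of a random order does not reveal them. Parity gadgets serve this purpose in [13], and networks of switches hide permutations in [7], [14].

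### B. Construction Description

Fix integers $r\ge2$ and $d$.

**Blocks.** There are $K=Md$ blocks. Block $c$ has *rows* $(c,i,\alpha)$ and *columns* $(c,j,\alpha)'$, for $i,j\in[r]$ and $\alpha\in\{0,1\}$. Each *cell* $(c,i,j)$ holds an independent fair bit $X_{cij}$, giving $N=Kr^2$ bits in total. The cell contributes the two edges
$$(c,i,\alpha)\to(c,j,\alpha\oplus X_{cij})',\qquad\alpha\in\{0,1\}.$$

**Chains.** A *layout* $P$, independent of $X$ and $y$, arranges the blocks uniformly at random into $M$ chains of length $d$, one per arc. It also picks an independent uniform cell $(c,i_c,j_c)$ in each block. The two rows and two columns of that cell are *selected*. Let $Z_e$ be the parity of the selected cells in the chain of $e$, and let $\mu=Z\oplus y$.

An arc $e=(u,v)$ with chain $c_1,\dots,c_d$ is replaced by two *ports* $p_e,p'_e$, fixed edges $u\to p_e$ and $p'_e\to v$, and the following *links*:

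- $p_e\to(c_1,i_{c_1},0)$;
- $(c_a,j_{c_a},\alpha)'\to(c_{a+1},i_{c_{a+1}},\alpha)$ for $a<d$ and both values of $\alpha$;
- $(c_d,j_{c_d},\mu_e\oplus1)'\to p'_e$.

Of the two selected columns in the last block, $p_e$ reaches only the one with $\alpha=Z_e$. Hence $p_e$ reaches $p'_e$ exactly when $y_e=1$.

**Hub and fillers.** These are used only for $\rho$ near 1. The *hub* $z$ has a fixed edge to a new node $z_v$ for every column $v$. There is a link $z_v\to v$ when $v$ is unselected. The *fillers* are $k$ disjoint out-stars with $s$ nodes each.

**Scrambler.** Call all nodes so far, except leaves and fillers, the *core*. Number them $1,\dots,n_0$ in a fixed way, and note that $n_0\le8rK$. Each has at most one outgoing link and at most one incoming link.

Let $w\in[2n_0,4n_0)$ be a power of two. By a fixed rule, choose a permutation $\pi$ of $[w]$ such that $\pi(i)=j$ for each link $i\to j$, and $\pi(i)>n_0$ for each core node $i$ without an outgoing link. It depends only on $(P,\mu)$.

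The Beneš network [15] is a fixed sequence of $2\log w-1$ perfect matchings of $[w]$. Every permutation can be obtained by going through them in order and swapping some of the matched pairs.

Repeat each matching $d$ times, and build a layered graph with $w$ nodes per layer. Each occurrence of a pair is a *switch*: two edges between consecutive layers, either straight or crossed. The $d$ copies of a pair form a *bundle*. Set the switches of each bundle independently and uniformly, subject to the parity required for $\pi$.

The result is the *scrambler*. It consists of $w$ disjoint paths, from input $i$ to output $\pi(i)$, each with $\lambda=d(2\log w-1)+1$ nodes. Delete the links. For every core node $i$, add fixed edges from $i$ to input $i$ and from output $i$ to $i$.

The graph is acyclic, and reachability among core nodes is unchanged. Say that a core node *owns* itself and the path from its input, which makes $\Lambda=\lambda+1$ nodes. Apart from leaves, a core node reaches exactly the nodes owned by the core nodes it reaches.

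### C. Construction Analysis

A short summary of the blocks says almost nothing about the parities.

**Lemma 2.** *Let $\Pi$ be a function of $X$ with at most $2^{N/16}$ values. Let $Z^*$ be independent and uniform in $\{0,1\}^M$. The total variation distance between $(\Pi,P,Z)$ and $(\Pi,P,Z^*)$ is at most*
$$2^{-N/16}+\big((1+2^{-d})^M-1\big)^{1/2}.$$

A tracker with little memory therefore chooses its seeds almost independently of the roots.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $r\ge2$ be an integer with $C(\kappa r+k)\log^4n\le n$. There is a random acyclic graph with at most $n$ nodes and a fixed number $m\le C(\kappa r^2+k)\log^4n$ of edges, such that every tracker with at most $\kappa r^2$ bits, after reading the edges in uniformly random order, outputs a set $S$ with*
$$\mathbb Ef(S)\le\rho\,\mathbb E\,\mathrm{OPT}-2.$$

**Theorem 3.** *Let $n\ge C'(k/\rho)\log^4n$ for a sufficiently large constant $C'$. The least memory of a tracker with ratio $\rho$ on TDNs is $\tilde\Theta(n^2/\kappa)$ bits. The lower bound holds even on acyclic ADNs whose edges arrive in uniformly random order.*

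*Proof.* Apply Theorem 1, and Lemma 3 with $r=\lfloor n/(2C\kappa\log^4n)\rfloor\ge2$. ∎

Short lifetimes reduce this cost only as much as they reduce the live network.

**Theorem 4.** *Let lifetimes be drawn independently from any distribution on $\{1,\dots,L\}$ with mean $W$. Let $\min\{n,W\}\ge C'(k/\rho)\log^6n$ for a sufficiently large constant $C'$. The least memory of a tracker with ratio $\rho$ is $\tilde\Theta(\min\{W,n^2/\kappa\})$ bits.*

**Remarks.**

- For $W\le n^2/\kappa$ in this range, storing the whole live network, as in [1], is optimal up to polylogarithmic factors. With $k=1$ and $W=n$, this remains true at ratio $n^{-0.99}$.
- Geometric, power-law and constant lifetimes of equal mean have the same cost, up to these factors.

## VI. Related Work

**Dynamic Influence Maximization.** The TDN model is from [1]. Peng [17] gives an efficient incremental algorithm and conditional time lower bounds under deletions. Zhang [18] uses a small prescribed seed set to speed up static influence maximization, which resembles the use of spare seeds in Theorem 1. These works concern running time with the network stored.

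**Streaming Maximum Coverage.** This is the closest earlier work. The degree cap and the random exchange behind Theorem 1 are due to Bateni et al. [3]. Indyk and Vakilian [4] show that estimating maximum coverage of $n$ sets within a factor $\alpha$ takes $\tilde\Theta(n/\alpha^2)$ space in edge streams. For constant ratio, coverage needs only nearly linear space, so it cannot yield our lower bounds.

**Streaming Reachability.** The quadratic one-pass bound [5] has been extended to nearly quadratic bounds for several passes [6], [7]. These also apply to estimating the spread of a given source. Chakrabarti et al. [8] prove superlinear bounds in random order for small error probability. In those problems the source is prescribed. We know of no earlier trade-off in $k$ and $\rho$ for choosing the sources.

**Streams with Expirations.** Arbitrary lifetimes have been studied for submodular maximization [19], and for counting, sampling and clustering [20]. Preferring items that expire later is a standard device in [20].

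## VII. Conclusion

We determined the one-pass memory needed to track influential nodes, up to polylogarithmic factors, whenever $n$ and the mean lifetime exceed $k/\rho$ by such a factor. The better of two simple rules is optimal: store every live edge, or store the longest-lived in-edges of each node. For fixed ratio, $k\le n^{0.99}$ and long windows, the second rule is optimal up to a constant. The exact logarithmic factors in the other regimes remain open.

## References

[1] J. Zhao, S. Shang, P. Wang, J. C. S. Lui, X. Zhang. Tracking influential nodes in time-decaying dynamic interaction networks. arXiv:1810.07917, 2018.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[3] M. Bateni, H. Esfandiari, V. Mirrokni. Almost optimal streaming algorithms for coverage problems. SPAA, 2017.

[4] P. Indyk, A. Vakilian. Tight trade-offs for the maximum $k$-coverage problem in the general streaming model. PODS, 2019.

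[5] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, J. Zhang. On graph problems in a semi-streaming model. Theoret. Comput. Sci., 2005.

[6] S. Assadi, R. Raz. Near-quadratic lower bounds for two-pass graph streaming algorithms. FOCS, 2020.

[7] L. Chen, G. Kol, D. Paramonov, R. Saxena, Z. Song, H. Yu. Almost optimal super-constant-pass streaming lower bounds for reachability. STOC, 2021.

[8] A. Chakrabarti, P. Ghosh, A. McGregor, S. Vorotnikova. Vertex ordering problems in directed graph streams. SODA, 2020.

[9] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.

[10] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.

[11] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.

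[12] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA, 2011.

[13] S. Assadi, S. Behnezhad. Beating two-thirds for random-order streaming matching. ICALP, 2021.

[14] S. Assadi, J. Sundaresan. Hidden permutations to the rescue: multi-pass streaming lower bounds for approximate matchings. FOCS, 2023.

[15] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[16] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS, 1988.

[17] B. Peng. Dynamic influence maximization. NeurIPS, 2021.

[18] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

[19] J. Zhao, S. Shang, P. Wang, J. C. S. Lui, X. Zhang. Submodular optimization over streams with inhomogeneous decays. AAAI, 2019.

[20] L. Blank et al. The expiration streaming model: diameter, $k$-center, counting, sampling, and friends. arXiv:2509.07587, 2025.

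## Proof of Theorem 1

Fix $t$, and let $H\subseteq G_t$ be the stored graph. Suppose that a live edge $(u,v)$ is missing from $H$. Then an entry with expiry above $t$ was evicted from the list of $v$. The $D$ remaining entries also had expiry above $t$, and later updates preserve this. So $v$ has $D$ in-neighbors in $H$.

List an optimal solution as $s_1,\dots,s_k$, with repetitions if needed. Independently keep each $s_i$ with probability $\rho$, and otherwise replace it by a uniform node of $[n]$.

Consider a node $x$ reached in $G_t$ by a path from $s_i$. If the path lies in $H$, the random set reaches $x$ in $H$ with probability at least $\rho$. Otherwise $D<n$. Let $v$ be the head of the last missing edge of the path. The random set contains an in-neighbor of $v$ in $H$, and hence reaches $x$, with probability at least
$$1-(1-\gamma D/n)^k\ge1-e^{-\gamma kD/n}\ge\rho.$$
Thus some $k$ nodes reach at least $\rho\,\mathrm{OPT}_t$ nodes of $V_t$ in $H$, and so does the output.

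Each entry takes $O(\log n)$ bits, with expiries stored relative to the clock. We bound $D$ in three cases.

- If $\rho\le1/2$, then $\ln(1/\gamma)/\gamma\le4\rho$, so $D\le1+8n/\kappa$.
- If $\rho>1/2$ and $\gamma k<1$, then $\kappa<4$, so $D\le4n/\kappa$.
- Otherwise $\kappa\le4\gamma k$ and $1/\gamma\le k$, so $D\le1+4n\ln k/\kappa$.

For fixed $\rho$ we have $D=\Theta(n/k)$. On an ADN, each list is just a set of at most $D$ nodes, which takes $O(D\log(en/D))$ bits. ∎

## Proof of Theorem 2

Take $q=k$ and the least $h$ with $2^h>4/\rho$. Let $r$ be the largest power of two not exceeding $c\sqrt{m/k}$, for a small constant $c=c(\rho)$. If $C$ is large, then $r\ge2$. Write $r^2=2^b$.

Give each arc its own complete bipartite block, with edges from $r$ rows to $r$ columns. Set $s=(2r+1)M/k$, so that there are at most $ks$ non-leaf nodes. The instance will have $O_\rho(kr)$ nodes and $O_\rho(kr^2)$ distinct edges. For small $c$, these numbers are at most $n$ and $W$, respectively.

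**First part of the stream.** In each block, place the edges at the positions $\{0,1\}^b$ in a fixed way, and shuffle them in rounds $a=1,\dots,b$. In round $a$, each pair of positions differing only in coordinate $a$ exchanges its edges according to an independent fair bit. Let $X^a$ collect the bits of round $a$ over all blocks.

The *rank* of an edge is its final position, read in binary with coordinate 1 most significant. Send all block edges by increasing rank, so that rank $p$ occupies times $pM+1,\dots,(p+1)M$. Fix the tracker's coins arbitrarily, and let $\Pi$ be its state after this part.

**Second part.** Choose a uniform round $a$ and a uniform pair $\omega$ of that round. Let $\sigma\in\{0,1\}^{a-1}$ be the common prefix of its two positions. Let $Z_e$ be the bit used for $(a,\omega)$ in the block of $e$, and put $\mu=Z\oplus y$.

In that block, let $g_e$ be the edge that, just before round $a$, occupies the position of $\omega$ whose coordinate $a$ equals $\mu_e$. After round $a$, this coordinate of its position is $y_e$. Later rounds do not change the first $a$ coordinates. So $g_e$ has rank at least $p^*=\sigma10\cdots0$ exactly when $y_e=1$.

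For each arc $e=(u,v)$, send an edge from $u$ to the tail of $g_e$ and an edge from the head of $g_e$ to $v$. Send the leaf edges, and repeat one of them until time $t=W+p^*M$. At that time, the live edges are those of the second part and the block edges of rank at least $p^*$. Each gadget can therefore be crossed exactly when its arc is open, and $\mathrm{OPT}_t\ge k2^hs$.

**Information about the roots.** Put $U'=(a,\omega,X^{<a},\Pi)$ and $U=(U',\mu)$. The output is a function of $U$. Since $y$ is independent of $(U',Z)$,
$$I(y;U)\le M-H(Z\mid U')=I(Z;\Pi\mid a,\omega,X^{<a}).$$
Each round has $r^2/2$ pairs, whose bits are independent. By superadditivity and the chain rule, the right side is at most
$$\frac{2}{br^2}\sum_{a=1}^bI(X^a;\Pi\mid X^{<a})\le\frac{2B}{br^2}.$$

Suppose that $B\le kbr^2/(2\cdot4^h)$. The roots $x_1,\dots,x_k$ are independent and determined by $y$, so $\sum_iI(x_i;U)\le k4^{-h}$. Let $\delta_i$ be the total variation distance between $(x_i,U)$ and the product of its marginals. Pinsker's inequality and Cauchy–Schwarz give $\sum_i\delta_i\le k2^{-h}$.

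Let $T_i\le2^h$ count the terminals of butterfly $i$ reached from the anchors of the seeds. It is a function of $(x_i,U)$. Under the product distribution, Lemma 1 bounds its mean by the expected number of anchors in that butterfly. Hence
$$\mathbb E\sum_iT_i\le k+2^h\sum_i\delta_i\le2k.$$
Counting non-leaf nodes, leaves chosen as seeds, and leaves of reached terminals gives
$$\mathbb Ef_t(S_t)\le ks+k+2ks\le4ks<\rho k2^hs.$$
This holds for every choice of coins, which contradicts ratio $\rho$. Therefore $B>kbr^2/(2\cdot4^h)=\Omega_\rho(m\log(m/k))$. ∎

## Proof of Lemma 2

We follow the Fourier argument of [11]. Fibers of $\Pi$ with fewer than $2^{7N/8}$ elements have total probability at most $2^{-N/16}$. Fix any other fiber $Y$. For a set $\Gamma$ of cells, let
$$\beta(\Gamma)=\mathbb E_{X\in Y}(-1)^{\sum_{i\in\Gamma}X_i}.$$
The hypercontractive inequality of [16], applied to the indicator of $Y$, states that for $0\le\delta\le1$,
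$$\sum_\Gamma\delta^{|\Gamma|}\beta(\Gamma)^2\le(2^N/|Y|)^{2\delta/(1+\delta)}.$$
The right side is at most $2^{\delta N/4}$. For $1\le\ell\le K\le N/4$, taking $\delta=4\ell/N$ gives
$$\sum_{|\Gamma|=\ell}\beta(\Gamma)^2\le\big(N/(2\ell)\big)^\ell.$$

For a nonempty set $J$ of arcs, let $\Gamma_J$ be the selected cells in their chains, and put $\ell=d|J|$. This set is uniform among $\binom K\ell r^{2\ell}\ge(N/\ell)^\ell$ possibilities. Hence $\mathbb E_P\,\beta(\Gamma_J)^2\le2^{-d|J|}$.

Given $P$ and $X\in Y$, the parity of $Z$ over $J$ has bias $\beta(\Gamma_J)$. By Parseval and Cauchy–Schwarz, the squared distance of $Z$ from uniform is at most $\sum_{J\ne\emptyset}\beta(\Gamma_J)^2$. The mean of this sum over $P$ is at most $(1+2^{-d})^M-1$. Jensen's inequality completes the proof. ∎

## Proof of Lemma 3

Use the construction of §V-B with $d=\lceil C_0\log n\rceil$, where $C_0$ is a large absolute constant.

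- **Case 1: $1+\gamma k\ge k/20$.** Omit the hub and fillers. Take $q=k$ and the least $h$ with $2^h\ge12/\rho$. Let $Q=4rd+2$ be the number of nodes in a chain with its ports, and set $s=Q\Lambda$.
- **Case 2: $1+\gamma k<k/20$.** Include the hub and fillers. Take $h=1$ and $q=\lceil16\gamma k\rceil+2\le k-1$. Set $s=\max\{132d\Lambda,\lceil n_1/k\rceil\}$, where $n_1$ counts the core and scrambler nodes.

In both cases $\kappa\le M=O(\kappa\log n)$. It follows that $n_0=O(\kappa r\log^2n)$, $\Lambda=O(\log^2n)$ and $n_1=O(\kappa r\log^4n)$. The graph has $O((\kappa r+k)\log^4n)$ nodes. It has $2N$ block edges, and the number of other edges is linear in the number of nodes. The size claims follow for large $C$. The tracker has at most $\kappa r^2\le N/32$ bits.

**The output is almost independent of $y$.** Give every edge a *slot*. A fixed edge is its own slot, a switch edge is identified by its tail, and a block edge is identified by $(c,i,j,\alpha)$. The set of slots does not depend on any random choice. Sorting the slots by independent uniform numbers in $[0,1]$ produces a uniformly random order.

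Call a slot *late* if its number exceeds $127/128$, and *early* otherwise. A cell is late if either of its slots is. The timing is *good* if at most $N/32$ cells are late and every bundle has a switch with both slots late. By the Chernoff and union bounds, it is bad with probability at most
$$e^{-N/192}+n(1-2^{-14})^d\le n^{-2}.$$

Fix a good timing, and designate one fully late switch in each bundle. The settings of all other switches are fair bits independent of $(X,P,y)$. Fix these settings and the tracker's coins. The early edges now depend only on $X$, and the designated switches depend only on $(P,\mu)$.

Let $\Pi$ consist of the tracker's state after the early edges, together with the bits of the late cells. It is a function of $X$ with at most $2^{N/16}$ values. The output, the scrambler and all anchors are determined by $U=(\Pi,P,\mu)$.

Since $\mu=Z\oplus y$, Lemma 2 shows that $(U,y)$ is within distance $n^{-2}$ of a pair whose first component is independent of $y$. Suppose that $f(S)\le F(U,y)$ for a nonnegative function $F$. Truncating $F$ at $n$ shows that this distance and the bad timings together add at most $2n\cdot n^{-2}\le1$ to its expectation. It therefore suffices to bound $\mathbb E_yF(U,y)$ for every fixed $U$, and then add 1.

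In both cases below, we replace a scrambler seed by the core node at the end of its path, if there is one. We charge $\lambda$ for the nodes of that path.

**Case 1.** Suppose that the anchor of a core seed reaches $A$ skeleton nodes and $T$ terminals along open arcs. Within the core, the seed reaches at most its own chain, those $A$ nodes, and the two chains leaving each of them. Its contribution is at most
$$\lambda+\Lambda\big(Q+(2Q+1)A\big)+sT.$$
By Lemma 1, the mean is at most $\Lambda(7Q+4)+s\le9s$. Any other seed contributes at most $s$. Since $\mathrm{OPT}\ge k2^hs$,
$$\mathbb Ef(S)\le9ks+1\le12ks-2\le\rho\,\mathbb E\,\mathrm{OPT}-2.$$

**Case 2.** The hub reaches exactly the nodes owned by itself, by the nodes $z_v$, and by the unselected columns. Their number $F_0$ is not random. Choosing the hub, the $q$ roots and the centers of $k-1-q$ fillers gives
$$F_0+ks+(q-1)s\le\mathrm{OPT}\le n_1+2qs+ks\le4ks.$$

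Suppose that $j$ seeds lie in the core or scrambler. Every other seed reaches at most $s$ nodes.

An unselected row cannot be reached from any other core node. So every reached core node is reached by the hub, is one of the at most $j$ core seeds, or is a skeleton node, port, selected row or selected column. The last four kinds number at most $3M+4K\le28qd$. If the anchors reach $T$ terminals in total, then
$$f(S)\le F_0+(k-j)s+2\Lambda j+28qd\Lambda+sT.$$

Lemma 1 gives $\mathbb E_yT\le\min\{j,2q\}$. Since $s\ge2\Lambda$, the quantity $s\min\{j,2q\}-(s-2\Lambda)j$ is largest at $j=2q$, where it equals $4q\Lambda$. Hence
$$\mathbb Ef(S)\le F_0+ks+32qd\Lambda+1\le F_0+ks+qs/4.$$
Using $q\ge16\gamma k+2$, we conclude that
$$\mathbb E\,\mathrm{OPT}-\mathbb Ef(S)\ge qs/4\ge4\gamma ks+s/2\ge\gamma\,\mathbb E\,\mathrm{OPT}+2.\qquad∎$$

## Proof of Theorem 4

**Lower bound.** We have $W=\sum_{\ell=1}^L\Pr(l\ge\ell)$. So for some $\ell$, the probability $p=\Pr(l\ge\ell)$ satisfies $\ell p\ge W/(1+\ln L)$.

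Take the largest $r$ that satisfies the hypothesis of Lemma 3 and
$$C(\kappa r^2+k)\log^4n\le\frac{W}{4\ln n\,(1+\ln L)}.$$
The assumptions give $r\ge2$ and $\kappa r^2=\tilde\Omega(\min\{W,n^2/\kappa\})$.

Given a tracker with ratio $\rho$, process the graph $G$ of Lemma 3 as follows. Feed each arriving edge to the tracker $R=\lceil3\ln n/p\rceil$ times, with fresh random lifetimes. This uses no extra memory between arrivals.

At time $t=mR\le\ell$, every copy with lifetime at least $\ell$ is live. Thus $G_t\subseteq G$ always, and all edges of $G$ are present except with probability $n^2(1-p)^R\le1/n$. Therefore
$$\mathbb Ef(S_t)\ge\rho\,\mathbb E\,\mathrm{OPT}_t\ge\rho\,\mathbb E\,\mathrm{OPT}-1.$$
By Lemma 3, the tracker has more than $\kappa r^2$ bits.

**Upper bound.** Theorem 1 gives $\tilde O(n^2/\kappa)$ bits. For the other term, store the live edges, but drop an arriving edge if $\lceil6W\rceil$ are already stored. Output an optimal set for the stored graph. This takes $O(W\log n)$ bits.

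The number of live edges at any time is a sum of independent indicators with mean at most $W$. By the Chernoff bound, it reaches $6W$ with probability at most $2^{-6W}$. So the stored graph differs from $G_t$ with probability at most $L2^{-6W}\le n^{-3}$. The expected loss is at most $n^{-2}$. Since $\mathrm{OPT}_t\ge1$, the ratio is at least $1-n^{-2}\ge\rho$. ∎
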